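\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[sort&compress,numbers]{natbib}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{ass}{Assumption}
\newtheorem{defi}{Definition}
\newtheorem{lem}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\begin{document}

\title{Minimax Optimal Reinforcement Learning from a Single Trajectory with Only Realizability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regression over a function class requires only that the class contain the true function. We show that the same is true for the control of a noisy system from a single trajectory, with no restarts, no simulator and no given exploration policy. Consider a Markov decision process (MDP) whose transition laws are dominated by an unknown measure of total mass $\kappa$. Let $\cF$ be any finite class of functions with range $B$ that contains the optimal average-reward $Q$ function. We propose a method with expected regret $O(B\sqrt{\kappa|\cA|T\ln|\cF|})$ after $T$ steps, in which $\cA$ is the action space. For large classes we prove a lower bound that matches it in all five parameters, up to a universal constant. The method needs no Bellman completeness, low rank, smoothness or mixing. It also works when domination holds only after $m$ steps, with $|\cA|$ replaced by $m|\cA|^m$, and when the observations are not Markov. This covers systems with degenerate noise, partially observed systems with short memory, and the dynamics on bounded and unbounded state spaces for which nearest neighbor $Q$ learning was analyzed in \cite{zhao}.
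\end{abstract}

\section{Introduction}

For independent samples, the theory of nonparametric estimation does not have to be rebuilt for each function class. Once the class contains the target, its metric entropy determines the optimal rate \cite{yangbarron}. Learning in a Markov decision process (MDP) from one trajectory is less well understood, for two reasons. Firstly, the optimal $Q$ function is never observed, even with noise. It is specified by a fixed point equation, and the iterates that lead to the fixed point may leave the class. Secondly, the agent has to collect its own data. Without restarts, it can neither repeat an experiment nor compare two policies from the same state.

Recently, Zhao and Lai \cite{zhao}, improving on Shah and Xie \cite{shah}, showed that nearest neighbor $Q$ learning estimates the optimal $Q$ function of a $d$ dimensional Lipschitz MDP from $\tilde O(\epsilon^{-(d+2)})$ consecutive samples. For this class, reinforcement learning therefore has the same rate as regression. Two questions remain. The first is whether this conclusion is specific to Lipschitz functions. The proof uses the fact that local averaging does not increase the supremum norm of an error, and fitting a general model lacks this property. The second is whether the conclusion holds for control. In \cite{zhao}, the data come from a given policy that covers the state space and mixes rapidly. An agent that wants to earn rewards must decide for itself where to go, and pays for its exploration.

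In this paper, we answer both questions. The only property of the dynamics that we use is \emph{domination}: whatever the past, the law of the state $m$ steps ahead is bounded by a fixed, unknown measure of finite mass $\kappa$. The assumptions of \cite{zhao} imply this with $m=1$ for bounded state spaces and $m=2$ for unbounded ones. The only property of the function class that we use is \emph{realizability}, i.e. that it contains the optimal $Q$ function. Performance is measured by the regret against the optimal long-run average reward.

Our contributions are the following.
\begin{itemize}
\item We propose a method that, for a given target reward rate, either earns this rate or discredits half of the candidate value functions (Theorem \ref{thm:trial}). Its main device is a handicap that is subtracted from each candidate. The handicaps exploit domination without ever estimating the dominating measure.
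\item We obtain from it an online method with regret $O(B\sqrt{m\kappa|\cA|^mT\ln|\cF|})$, with no further logarithmic factors (Theorem \ref{thm:main}). The bound holds even if the dynamics depend on the whole history. For infinite classes, the regret per step is given by the usual entropy equation of regression (Theorem \ref{thm:entropy}).
\item For $m=1$, we prove a matching lower bound (Theorem \ref{thm:lower}). In the range of parameters stated there, the minimax regret is of order
\begin{equation}
\min\left\{T,\;B\sqrt{\kappa|\cA|T\ln|\cF|}\right\}.
\label{eq:minimax}
\end{equation}
In particular, it is linear in the range $B$ of the value function, whereas the rate for finite MDPs, expressed through the number of states, grows as $\sqrt B$.
\end{itemize}

These results are statistical. The method stores a few numbers for each candidate, and we make no claim of computational efficiency for large classes.

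\section{Related Work}

\textbf{Regret along a single trajectory.} For finite MDPs, the optimal regret is $\tilde\Theta(\sqrt{B|\cS||\cA|T})$ for large $T$ \cite{jaksch,zhangji}. Continuous state spaces have been treated under smoothness of the rewards and transitions \cite{ortner,lakshmanan} and under linearity \cite{wei}. The general framework of \cite{he} requires a generalized completeness condition and a bounded eluder-type coefficient. Recent rates for smooth episodic MDPs \cite{maran,hu} likewise use the smoothness of Bellman backups. None of these conditions follows from realizability and domination.

\textbf{Learning with only realizability.} Without any condition on the dynamics, realizability allows exponential lower bounds \cite{krishnamurthy,weisz}. In episodic problems it suffices under low Bellman rank \cite{jiang}. Coverability is sufficient when combined with Bellman completeness \cite{xiecover}. For offline data, \cite{bvft} shows that realizability suffices if the data distribution dominates all transitions, with a sample size of order $\epsilon^{-4}$. The episodic form of one-step domination is called pushforward coverability \cite{amortila}. It has been combined with realizable latent models and decoders \cite{latent}, and with value realizability when a simulator can return to any visited state \cite{resets}. Episodic problems with a memory of $m$ steps are studied in \cite{efroni} under a completeness condition. In online learning, domination is the defining property of a smoothed adversary \cite{haghtalab}.

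\textbf{Tools.} Several parts of our construction are borrowed. Bellman inequalities are the basis of the linear programming approach to MDPs \cite{defarias}. Our index is Weitzman's reservation value \cite{weitzman}. Drawing a candidate with a preference for high values is in the spirit of \cite{feelgood}, and letting hypotheses bid for control and answer for their promises goes back to \cite{baum,oesterheld}. We also use per-decision importance weights \cite{precup} and weighted majority \cite{littlestone}. The lower bound combines the slowly mixing reward states of \cite{jaksch} with the second moment method for testing \cite{ingster}.

We are not aware of an earlier regret bound for a single trajectory that is polynomial in $B$, $\kappa$ and $\ln|\cF|$ under realizability and domination alone.

\section{Preliminaries}\label{sec:prelim}

Let $\cS$ be a standard Borel state space, and let $\cA$ be a finite action space with $|\cA|\ge2$. At time $t$, the agent has seen the history $h_t=(S_1,A_1,R_1,\ldots,S_t)$. It selects $A_t$, and then receives a reward $R_t\in[0,1]$ and the next state $S_{t+1}$. An \emph{environment} specifies the law of $(R_t,S_{t+1})$ given $(h_t,A_t)$, for every $t$. It is an MDP if this law is a fixed function of $(S_t,A_t)$. All functions below are measurable, and $x_+=\max\{x,0\}$. The regret against a reward rate $J$ is
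\begin{equation}
\Reg_T(J)=TJ-\E\sum_{t=1}^TR_t.
\end{equation}

For an MDP with mean reward $r$, the average-reward Bellman equation is
\begin{equation}
J^*+Q^*(s,a)=r(s,a)+\E\left[V^*(S')\,|\,s,a\right],\qquad V^*(s)=\max_aQ^*(s,a),
\label{eq:bellman}
\end{equation}
in which $S'$ is the next state. If \eqref{eq:bellman} has a bounded solution, then $J^*$ is the optimal long-run average reward. We need only one direction of this equation.

\begin{defi}
A \emph{candidate} is a pair $f=(v_f,\pi_f)$ of a bounded function $v_f:\cS\to\mathbb R$ and a policy $\pi_f:\cS\to\cA$. It \emph{certifies} the rate $J$ if, for all $t$ and $h_t$,
\begin{equation}
J+v_f(S_t)\le\E\left[R_t+v_f(S_{t+1})\,|\,h_t,\ A_t=\pi_f(S_t)\right].
\label{eq:cert}
\end{equation}
\end{defi}

Summing \eqref{eq:cert} over time shows that $\pi_f$ earns at least $J$ per step in the long run, so $J\le1$. Any function $q(s,a)$ defines the candidate formed by $\max_aq(\cdot,a)$ and a greedy policy of $q$. By \eqref{eq:bellman}, the candidate defined by $Q^*$ certifies $J^*$. Hence our results apply to every class of $Q$ functions that contains $Q^*$.

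\begin{ass}\label{ass:main}
The agent is given a finite set $\cF$ of at least two candidates, numbers $B\ge1$ and $\kappa\ge1$, and an integer $m\ge1$, such that

(a) $0\le v_f\le B$ for all $f\in\cF$;

(b) There is a measure $\nu$ on $\cS$, unknown to the agent, with $\nu(\cS)\le\kappa$ and the following property. For all $t$, $h_t$ and $f\in\cF$, if $\pi_f$ is followed from time $t$, then $\Prob(S_{t+m}\in E\,|\,h_t)\le\nu(E)$ for all measurable $E$.
\end{ass}

Condition (a) is the usual bound on the span of the value function. We now give some cases in which (b) holds for all policies.

\begin{itemize}
\item \emph{Bounded densities.} If $\cS=[0,1]^d$ and the transition densities are at most $\kappa$, then (b) holds with $m=1$. No continuity is needed.

\item \emph{The dynamics of \cite{zhao}.} There the transition density satisfies $|p(y|s,a)-p(y|s',a)|\le L_p(y)\norm{s-s'}$ with $\int L_p\le C_p$. For a fixed state $s_0$, this gives
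\begin{equation}
p(y|s,a)\le\sum_{a'}p(y|s_0,a')+L_p(y)\norm{s-s_0}.
\label{eq:envelope}
\end{equation}
For bounded $\cS$, (b) follows with $m=1$ and $\kappa=|\cA|+C_p\,\mathrm{diam}(\cS)$. For unbounded $\cS$, \cite{zhao} assumes $\E[\norm{S'}|s,a]\le C_0$. Averaging \eqref{eq:envelope} over $s=S_{t+1}$ then gives (b) with $m=2$ and $\kappa=|\cA|+C_p(C_0+\norm{s_0})$.

\item \emph{Degenerate noise.} Let $S_t=(Y_{t-m+1},\ldots,Y_t)$ and $Y_{t+1}=g(S_t,A_t)+W_t$, with $|g|\le\rho$ and independent standard normal $W_t$. For $m\ge2$, the one-step laws live on uncountably many disjoint lines, so no finite measure dominates them. However, the conditional density of each new coordinate lies below a fixed function with integral $1+\rho\sqrt{2/\pi}$. Thus (b) holds with $\kappa=(1+\rho\sqrt{2/\pi})^m$.

\item \emph{Partial observation.} Suppose that a hidden MDP with $n$ states emits observations in an arbitrary space. Let $S_t$ consist of the last $m$ observations and the $m-1$ actions between them. Let $\nu$ be the sum of the laws of such a window over its first hidden state and over all fixed action sequences. Then (b) holds with $\kappa=n|\cA|^{m-1}$. If the window determines the current hidden state, as in \cite{efroni}, then a solution of \eqref{eq:bellman} for the hidden MDP gives a candidate that certifies its optimal rate.
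\end{itemize}

In the description of both methods, we divide the rewards and all $v_f$ by $B$, so that $B=1$. We also round $\kappa$ up to an integer.

\section{Fixed Target Method}\label{sec:fixed}

In this section, we are given a target $J\in[0,1]$, an accuracy $\epsilon\in(0,1]$ and a strictly positive probability vector $p$ on $\cF$. We describe a procedure, called a \emph{trial}, that earns nearly $J$ per step until candidates of total probability $1/2$ have been removed. Let
\begin{equation}
\lambda=\frac{\epsilon}{25\kappa},\qquad\eta=\frac{\lambda}{5|\cA|^m},\qquad D_0=1000\,m\kappa|\cA|^m.
\label{eq:params}
\end{equation}

The trial maintains a set $\cL$ of live candidates, and a \emph{handicap} $b_f\ge0$ and a \emph{score} $x_f$ for each candidate. The \emph{index} $U(s)$ of a state is the unique solution of
\begin{equation}
\sum_{f\in\cL}p_f\,e_f(s)=\lambda,\qquad\text{in which }\ e_f(s)=\big(v_f(s)-b_f-U(s)\big)_+.
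\label{eq:index}
\end{equation}
We call $e_f(s)$ the \emph{excess} of $f$. The live candidates with positive excess are the \emph{leaders} at $s$.

Time is divided into rounds of $m$ steps. In each round, the agent follows a random leader. Every leader that would have taken the same actions is charged for its temporal difference
\begin{equation}
\delta_t(f)=J+v_f(S_t)-R_t-v_f(S_{t+1}).
\end{equation}
The details are given in Algorithm \ref{alg:trial}.

\begin{algorithm}[h]
\caption{Fixed Target Method: one trial}\label{alg:trial}
\begin{algorithmic}
\STATE Input: probability vector $p$, target $J$, accuracy $\epsilon$
\STATE Initialize $\cL=\cF$, and $b_f=x_f=0$ for all $f$
\WHILE{$p(\cL)>1/2$}
\STATE Let $t_0$ be the current time. Define $U$ and $e_f$ by \eqref{eq:index}, and keep them fixed in this round
\STATE Let $G$ be the set of leaders at $S_{t_0}$, and draw $\hat f$ from $p$ conditioned on $G$
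\FOR{$t=t_0,\ldots,t_0+m-1$}
\STATE Take action $A_t=\pi_{\hat f}(S_t)$
\STATE Set $G\leftarrow\{f\in G:\pi_f(S_t)=A_t\}$ and $\sigma\leftarrow\eta/p(G)$
\STATE Observe $R_t$ and $S_{t+1}$, and set $x_f\leftarrow x_f+\sigma\delta_t(f)-\sigma^2/2$ for all $f\in G$
\ENDFOR
\STATE If $\sigma\le1$, set $b_f\leftarrow b_f+\sigma e_f(S_{t_0+m})$ for all $f\in G$
\STATE Remove from $\cL$ every $f$ with $x_f>3$
\STATE If $\sum_{f\in\cF}p_fb_f>1$, clear the handicaps, i.e. set $b_f=0$ for all $f$
\ENDWHILE
\end{algorithmic}
\end{algorithm}

To explain the design, consider a round that starts at $s$ and ends at $s'$. Since $\hat f$ is a leader at $s$, we have $v_{\hat f}(s)=U(s)+b_{\hat f}+e_{\hat f}(s)$. At the last state, $v_{\hat f}(s')\le U(s')+b_{\hat f}+e_{\hat f}(s')$. Hence, with sums over the round,
\begin{equation}
\sum_t(J-R_t)\le\sum_t\delta_t(\hat f)-e_{\hat f}(s)+e_{\hat f}(s')+\big[U(s')-U(s)\big].
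\label{eq:basic}
\end{equation}
The handicap has canceled. The bracket nearly telescopes, and the other terms play the following roles.
\begin{itemize}
\item The temporal differences are recorded in the scores. They cannot accumulate for long before half of the candidates are removed.
\item If the leaders have a small total probability $\alpha$, then the scores use large importance weights, at a cost of order $\eta|\cA|^m/\alpha$. The term $-e_{\hat f}(s)$ has mean $-\lambda/\alpha$ and pays this cost.
\item The term $e_{\hat f}(s')$ is the main obstacle. A candidate may justify a high value now by a high value at the next state, which the index does not reflect. By domination, a candidate that does so regularly exceeds the index on a set of substantial $\nu$-measure. Raising its handicap then lowers a smoothed version of the index on this set. Since the index is bounded, this cannot happen often.
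\end{itemize}

\begin{thm}\label{thm:trial}
Suppose that Assumption \ref{ass:main} holds with $B=1$. Start a trial after an arbitrary history, and interrupt it if it reaches a finite number of rounds fixed at its start. Let $\tau$ be the number of rounds played. Conditionally on the past,

(i) a candidate that certifies $J$ is removed with probability at most $e^{-3}$;

(ii) whether or not any candidate certifies $J$, the steps of the trial satisfy
\begin{equation}
\E\sum_t(J-R_t)\le\epsilon\,\E[\tau]+\frac{D_0}{\epsilon}.
\end{equation}
\end{thm}

The proof is given in Appendix \ref{sec:trialpf}. Note that neither statement involves the size of $\cF$.

\section{Online Method}\label{sec:online}

We now remove the need for a given target. A target is \emph{tested} by running trials one after another and halving the weights of the removed candidates. Each completed trial reduces the total weight by a constant factor, while a candidate that certifies the target rarely loses weight. The completion of about $\ln|\cF|$ trials is therefore evidence that the target is too high.

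Lowering the target in small equal steps would require too many tests. Ordinary bisection is not suitable either, because a test may run out of time even though no candidate certifies its target. We use a search that can move back to a coarser scale. Suppose that $T$ is a multiple of $m$, and let
\begin{equation}
L=\lceil\log_2|\cF|\rceil,\quad D=D_0L,\quad\ell=\min\{i\in\mathbb Z_{\ge0}:D4^i\ge T\},\quad K_i=4L+16(\ell-i).
\end{equation}
Since $D$ is also a multiple of $m$, Algorithm \ref{alg:online} interrupts trials only between rounds.

\begin{algorithm}[h]
\caption{Online Method}\label{alg:online}
\begin{algorithmic}
\STATE Input: $\cF$, $m$, $\kappa$, $T$. The procedure stops as soon as $T$ steps have been played
\STATE Initialize the upper estimate $u=1$ and the level $i=0$
\LOOP
\STATE Start a test at level $i$: set $J=u-2^{-i}$, and $w_f=1$ for all $f$
\IF{$J\le0$}
\STATE Act arbitrarily for $D4^i$ steps
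\ELSE
\STATE Repeat Algorithm \ref{alg:trial} with $p\propto w$, target $J$ and accuracy $2^{-i}$, until $K_i$ trials are completed or the test has used $D4^i$ steps. After each completed trial, halve $w_f$ for every $f$ removed in it
\ENDIF
\STATE If $K_i$ trials were completed, \emph{reject}: $u\leftarrow J$, $i\leftarrow i-1$. Otherwise \emph{accept}: $i\leftarrow i+1$
\ENDLOOP
\end{algorithmic}
\end{algorithm}

The following theorem is our main result. It is stated in the original units.

\begin{thm}\label{thm:main}
There is a universal constant $C$ such that, under Assumption \ref{ass:main}, Algorithm \ref{alg:online} satisfies
\begin{equation}
\Reg_T(J)\le CB\sqrt{m\kappa|\cA|^m\,T\ln|\cF|}
\label{eq:main}
\end{equation}
for every rate $J$ that is certified by some candidate in $\cF$. In particular, for an MDP and a class that contains a solution $Q^*$ of \eqref{eq:bellman}, the bound holds with $J=J^*$.
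\end{thm}
\begin{proof}
(Outline) Let $\bar u$ be the final value of $u$. A test that is accepted far above $\bar u$ earns a surplus, which pays for the later rejection that undoes it. Only a few tests at each level are close to $\bar u$, so the regret against $\bar u$ is a geometric sum of order $\sqrt{DT}$. False rejections are rare enough that $\bar u$ falls below a certified rate by only $O(\sqrt{D/T})$ on average. Appendix \ref{sec:mainpf} contains the full argument.
\end{proof}

An approximation of $Q^*$ still certifies a rate close to $J^*$. This extends the result to infinite classes. To allow unbounded state spaces, we require the approximation only on a set that the next state is unlikely to miss.

\begin{thm}\label{thm:entropy}
Consider an MDP in which Assumption \ref{ass:main}(b) holds for all policies $\pi:\cS\to\cA$. Suppose that \eqref{eq:bellman} has a solution in a known class $\mathcal Q$ of functions with values in $[0,B]$, $B\ge1$. Let $0<\zeta\le1/2$, and let $\cS_0\subseteq\cS$ be a known set with $\Prob(S'\notin\cS_0|s,a)\le\zeta/B$ for all $s,a$. If $\mathcal Q$ has a $\zeta$-cover of size $N(\zeta)\ge2$ in the supremum norm on $\cS_0\times\cA$, then Algorithm \ref{alg:online}, with candidates built from this cover, satisfies
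\begin{equation}
\Reg_T(J^*)\le3CB\sqrt{m\kappa|\cA|^m\,T\ln N(\zeta)}+5\zeta T.
\label{eq:entropy}
\end{equation}
\end{thm}

The proof is given in Appendix \ref{sec:entropypf}. With the other parameters fixed, the two terms in \eqref{eq:entropy} are balanced when $T\zeta^2\asymp\ln N(\zeta)$. This is the equation that determines regression rates \cite{yangbarron}, here with entropy in the supremum norm. If $\ln N(\zeta)=O(\zeta^{-q})$, then the regret is $O(T^{(q+1)/(q+2)})$. For H\"older classes of order $\beta$ on $[0,1]^d$, we have $q=d/\beta$, and this exponent cannot be improved even for contextual bandits \cite{hukallus}. For bounded classes that depend on $k$ parameters in a Lipschitz way, the regret is $\tilde O(\sqrt{kT})$.

\section{Discussion}

\subsection{Comparison with \cite{zhao}}

The two papers solve different tasks. The methods of \cite{zhao} estimate $Q^*$ at all states from the data of a given policy. Our method chooses its actions and earns a nearly optimal reward, but it does not return an estimate of $Q^*$. They also differ in the following respects.

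\begin{itemize}
\item Function class. We allow any class that contains $Q^*$. If $r$ is $L_r$-Lipschitz and the transitions are as in \cite{zhao}, then a solution of \eqref{eq:bellman} with values in $[0,B]$ is $(L_r+C_pB)$-Lipschitz. For bounded $\cS\subset\mathbb R^d$, Theorem \ref{thm:entropy} then gives regret $\epsilon$ per step after $O(\epsilon^{-(d+2)})$ steps. This is the exponent that \cite{zhao} obtains for estimation.

\item Exploration. We use no lower bound on any density and no mixing condition. For unbounded $\cS$, the exponent $d+2$ persists up to logarithmic factors if the next state has uniformly exponential tails, since $\cS_0$ can then be a ball of radius $O(\ln T)$.

\item Discounting. Our results cover the discounted criterion when the agent can restart from a distribution $\mu$. Restart with probability $1-\gamma$ at each step. The optimal discounted $Q$ function solves \eqref{eq:bellman} for the resulting MDP, with $J^*=(1-\gamma)\int V^*d\mu$ and $B=1/(1-\gamma)$. For $m=1$, the measure $\nu+\mu$ dominates the new transitions, so Theorem \ref{thm:main} applies.

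\item Computation. Nearest neighbor methods are fast. Each of our rounds takes time nearly linear in $|\cF|$.
\end{itemize}

\subsection{Comparison with the minimax lower bound}

For $m=1$, no factor in \eqref{eq:main} can be improved, even for finite MDPs with known $\nu$.

\begin{thm}\label{thm:lower}
There is a universal constant $c>0$ with the following property. Let $\kappa\ge3$, $|\cA|\ge5$, $B\ge\max\{256,\log_2\kappa\}$, $N\ge(\kappa|\cA|B^2)^5$ and $T\ge B$. There are a finite state space, a measure $\nu$ on it of mass at most $\kappa$, and a class $\mathcal Q$ of at most $N$ functions with values in $[0,B]$, such that every algorithm has
\begin{equation}
\Reg_T(J^*)\ge c\min\left\{T,\;B\sqrt{\kappa|\cA|T\ln N}\right\}
\end{equation}
on some MDP whose transition laws are bounded by $\nu$ and for which \eqref{eq:bellman} has a solution in $\mathcal Q$.
\end{thm}

The proof is given in Appendix \ref{sec:lowerpf}. Since the regret never exceeds $T$, Theorems \ref{thm:main} and \ref{thm:lower} establish \eqref{eq:minimax}. The linear dependence on $B$ has a simple cause. One unit of dominating mass can offer about $B$ different opportunities at random, and an agent whose decisions have effects lasting $B$ steps can afford to wait for the best one.

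\section{Conclusion}

We have shown that realizability is enough for learning to control a system with dominated transitions from a single trajectory. For one-step domination, we have determined the minimax regret up to a universal constant. The upper bound extends to multi-step domination and to observations that are not Markov. Three questions are left open: the optimal dependence on $m$, the discounted regret without restarts, and the existence of efficient implementations for structured classes.

\newpage
\appendices

\section{Auxiliary Lemmas}\label{sec:lemmas}

Throughout this section and the next, we consider one trial with $B=1$. We write $\cL_n$, $b_{n,f}$, $U_n$ and $e_{n,f}$ for the quantities at the start of round $n$. This round starts at the state $X_n$ and ends at $X_{n+1}$. Let $d_{n,f}\ge0$ be the amount added to $b_f$ in round $n$, and let
\begin{equation}
\rho_n=\sum_fp_fd_{n,f},\qquad\phi_n=p(\cL_n\setminus\cL_{n+1}).
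\end{equation}
We write $\E_n$ for the expectation given everything that precedes the draw of $\hat f$ in round $n$. At the start of every round that is played,
\begin{equation}
p(\cL_n)>\frac12,\qquad\sum_fp_fb_{n,f}\le1.
\label{eq:invariant}
\end{equation}

The first lemma collects the properties of the index.

\begin{lem}\label{lem:index}
For every round $n\le\tau$ and every $s\in\cS$, the following hold.

(a) $-3\le U_n(s)\le1$, and $0\le e_{n,f}(s)\le4$ for all $f\in\cL_n$.

(b) The minimum in
\begin{equation}
\Psi_n(s)=\min_{y\in\mathbb R}\left\{y+\frac1{2\lambda}\sum_{f\in\cL_n}p_f\big(v_f(s)-b_{n,f}-y\big)_+^2\right\}
\label{eq:psi}
\end{equation}
is attained at $y=U_n(s)$, and $-3\le\Psi_n(s)\le1$.

(c) If $n<\tau$, then $U_n(s)-U_{n+1}(s)\le4(\rho_n+4\phi_n)/\lambda$.
\end{lem}
\begin{proof}
The function $y\mapsto\sum_{f\in\cL_n}p_f(v_f(s)-b_{n,f}-y)_+$ is continuous and is strictly decreasing where it is positive. It is unbounded as $y\to-\infty$ and vanishes for $y\ge1$. Hence $U_n(s)$ is well defined, measurable in $s$, and at most $1$. Dropping the positive parts in \eqref{eq:index} and using \eqref{eq:invariant} gives $\lambda\ge-1-p(\cL_n)U_n(s)$. Thus $U_n(s)\ge-2(1+\lambda)\ge-3$, which proves (a).

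The objective in \eqref{eq:psi} is convex, and its derivative vanishes at $U_n(s)$ by \eqref{eq:index}. Therefore $\Psi_n(s)\ge U_n(s)\ge-3$. Taking $y=1$ gives $\Psi_n(s)\le1$. This proves (b).

For (c), let $y=U_n(s)-U_{n+1}(s)$. We may assume that $0<y\le4$. Whether or not the handicaps are cleared, $b_{n+1,f}\le b_{n,f}+d_{n,f}$. Hence for $f\in\cL_{n+1}$,
\begin{equation}
e_{n,f}(s)-d_{n,f}\le\big(v_f(s)-b_{n+1,f}-U_n(s)\big)_+=\big(e_{n+1,f}(s)-y\big)_+\le\left(1-\frac y4\right)e_{n+1,f}(s),
\end{equation}
in which the last step uses $e_{n+1,f}\le4$. Multiplying by $p_f$ and summing over $\cL_{n+1}$ yields $\lambda-4\phi_n-\rho_n\le(1-y/4)\lambda$, which is (c).
\end{proof}

The next lemma describes the importance weights. Fix a round $n$. Let $G_0$ be its initial set of leaders, and let $\alpha=p(G_0)>0$. For $1\le j\le m$, let $\omega_j$ consist of the actions, rewards and next states of its first $j$ steps. Let $G_j$ and $\sigma_j$ be the values of $G$ and $\sigma$ after step $j$. Both are functions of $\omega_j$. Let $\E_n^f$ denote the expectation given, in addition, that $\hat f=f$.

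\begin{lem}\label{lem:weights}
For all bounded functions $\varphi_f$,
\begin{equation}
\E_n\Bigg[\sigma_j\sum_{f\in G_j}p_f\varphi_f(\omega_j)\Bigg]=\eta\sum_{f\in G_0}\frac{p_f}{\alpha}\,\E_n^f[\varphi_f(\omega_j)]=\eta\,\E_n[\varphi_{\hat f}(\omega_j)].
\label{eq:unbiased}
\end{equation}
Moreover, $\E_n[\sigma_j]\le\eta|\cA|^j/\alpha$.
\end{lem}
\begin{proof}
For each sequence in $\cA^j$, consider the law of $\omega_j$ when these actions are taken regardless of the observations. Let $\Lambda$ be the sum of these laws, so that $\Lambda$ has mass $|\cA|^j$. If $\pi_f$ is followed, then $\omega_j$ has density $\mathbf 1(f\in G_j(\omega_j))$ with respect to $\Lambda$. Indeed, the transition kernels are the same, and the policy contributes only the indicators that each action agrees with $\pi_f$. Averaging over $\hat f$, the density of $\omega_j$ under the algorithm is $p(G_j)/\alpha$. Since $\sigma_j=\eta/p(G_j)$, the left side of \eqref{eq:unbiased} equals
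\begin{equation}
\frac\eta\alpha\int\sum_{f\in G_0}p_f\mathbf 1(f\in G_j)\varphi_f\,d\Lambda,
\end{equation}
which proves \eqref{eq:unbiased}. In the same way, $\E_n[\sigma_j]=(\eta/\alpha)\Lambda(G_j\ne\emptyset)\le\eta|\cA|^j/\alpha$.
\end{proof}

The last lemma shows that the handicaps control the excess at the end of a round. It is the only place where domination is used. Define
\begin{equation}
z_n=\E_n\left[e_{n,\hat f}(X_{n+1})\mathbf 1(\sigma_m\le1)\right],\qquad Z=\E\sum_{n\le\tau}z_n.
\end{equation}
Since $d_{n,f}=\sigma_me_{n,f}(X_{n+1})\mathbf 1(f\in G_m,\sigma_m\le1)$, \eqref{eq:unbiased} gives $\E_n[\rho_n]=\eta z_n$. The event $\{n\le\tau\}$ is known at the start of round $n$, and $\tau$ is bounded. Therefore $Z<\infty$ and
\begin{equation}
\E\sum_{n\le\tau}\rho_n=\eta Z.
\label{eq:raise}
\end{equation}

\begin{lem}\label{lem:excess}
$Z\le1/\eta+16\kappa\lambda\,\E[\tau]$.
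\end{lem}
\begin{proof}
Define
\begin{equation}
\Psi_n^+(s)=U_n(s)+\frac1{2\lambda}\sum_{f\in\cL_n}p_f\big(e_{n,f}(s)-d_{n,f}\big)_+^2\ \ge-3.
\end{equation}
We bound the differences $\Psi_n-\Psi_n^+$ from above in total, and from below in each round.

Let $n<\tau$. If the handicaps are not cleared in round $n$, then taking $y=U_n(s)$ in the definition of $\Psi_{n+1}$ shows that $\Psi_{n+1}\le\Psi_n^+$. If they are cleared, then $\Psi_{n+1}\le\Psi_n^++4$ by Lemma \ref{lem:index}(b). Each clearing requires the mean handicap to have grown from $0$ to more than $1$, so there are at most $\sum_{n\le\tau}\rho_n$ clearings. Hence, for every $s$,
\begin{equation}
\sum_{n\le\tau}\big(\Psi_n(s)-\Psi_n^+(s)\big)\le4+4\sum_{n\le\tau}\rho_n.
\end{equation}
Integrating against $\nu$ and using \eqref{eq:raise},
\begin{equation}
\E\sum_{n\le\tau}\int(\Psi_n-\Psi_n^+)\,d\nu\le4\kappa(1+\eta Z).
\label{eq:upperpot}
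\end{equation}

Now fix a round, and write $e_f=e_{n,f}$. For $e,d\ge0$ we have $e^2-(e-d)_+^2\ge e\min\{e,d\}$. For $e'\ge0$ and $0\le\sigma\le1$ we have $\min\{e,\sigma e'\}\ge\sigma\min\{e,e'\}$. With Lemma \ref{lem:index}(b), these give
\begin{equation}
\int(\Psi_n-\Psi_n^+)\,d\nu\ge\frac{\sigma_m}{2\lambda}\sum_{f\in G_m}p_f\,\mathbf 1(\sigma_m\le1)\int e_f(s)\min\{e_f(s),e_f(X_{n+1})\}\,\nu(ds).
\label{eq:drop}
\end{equation}
For $f\in G_0$, define the measure $\mu_f(E)=\E_n^f[\mathbf 1(X_{n+1}\in E,\sigma_m\le1)]$. By Assumption \ref{ass:main}(b), $\mu_f\le\nu$. Therefore
\begin{align}
\iint e_f(s)\min\{e_f(s),e_f(s')\}\,\nu(ds)\mu_f(ds')
&\ge\iint e_f(s)e_f(s')\mathbf 1\big(e_f(s')\le e_f(s)\big)\,\mu_f(ds)\mu_f(ds')\nonumber\\
&\ge\frac12\left(\int e_f\,d\mu_f\right)^2,
\end{align}
in which the last step uses the symmetry between $s$ and $s'$. Apply \eqref{eq:unbiased} to \eqref{eq:drop}. Since $z_n=\sum_{f\in G_0}(p_f/\alpha)\int e_f\,d\mu_f$, Jensen's inequality gives
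\begin{equation}
\E_n\int(\Psi_n-\Psi_n^+)\,d\nu\ge\frac{\eta}{4\lambda}\sum_{f\in G_0}\frac{p_f}{\alpha}\left(\int e_f\,d\mu_f\right)^2\ge\frac{\eta}{4\lambda}z_n^2.
\label{eq:lowerpot}
\end{equation}

From \eqref{eq:upperpot} and \eqref{eq:lowerpot}, $\E\sum_{n\le\tau}z_n^2\le16\kappa\lambda(1/\eta+Z)$. Since $z\le z^2/(32\kappa\lambda)+8\kappa\lambda$ for all $z$,
\begin{equation}
Z\le\frac12\left(\frac1\eta+Z\right)+8\kappa\lambda\,\E[\tau].
\end{equation}
Rearranging proves the lemma.
\end{proof}

\section{Proof of Theorem \ref{thm:trial}}\label{sec:trialpf}

\textbf{Part (i).} Suppose that $f$ certifies $J$. The score $x_f$ changes at time $t$ only if $A_t=\pi_f(S_t)$. Whether it changes, and the value of $\sigma$, are determined before $(R_t,S_{t+1})$ is drawn. Given this information, $\delta_t(f)$ has nonpositive mean by \eqref{eq:cert} and lies in an interval of length $2$. By Hoeffding's lemma, the conditional mean of $\exp(\sigma\delta_t(f)-\sigma^2/2)$ is at most $1$. Thus $\exp(x_f)$ is a nonnegative supermartingale that starts at $1$. By Ville's maximal inequality, it ever exceeds $e^3$ with probability at most $e^{-3}$.

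\textbf{Part (ii).} Let $\xi_n$ be the increase of $\sum_fp_fx_f$ during round $n$. Since $\sum_{f\in G_j}p_f\sigma_j^2=\eta\sigma_j$, Lemma \ref{lem:weights} gives, with sums over the round,
\begin{equation}
\E_n\sum_t\delta_t(\hat f)=\frac{\E_n[\xi_n]}{\eta}+\frac12\sum_{j=1}^m\E_n[\sigma_j]\le\frac{\E_n[\xi_n]}{\eta}+\frac{\eta|\cA|^m}{\alpha}.
\end{equation}
By Lemma \ref{lem:index}(a), Markov's inequality and Lemma \ref{lem:weights},
\begin{equation}
\E_n[e_{n,\hat f}(X_{n+1})]\le z_n+4\,\E_n[\sigma_m]\le z_n+\frac{4\eta|\cA|^m}{\alpha}.
\end{equation}
By \eqref{eq:index} and \eqref{eq:params}, $\E_n[e_{n,\hat f}(X_n)]=\lambda/\alpha=5\eta|\cA|^m/\alpha$. When these three relations are substituted into \eqref{eq:basic}, all terms containing $\alpha$ cancel. Summing over the rounds,
\begin{equation}
\E\sum_t(J-R_t)\le\frac1\eta\,\E\sum_{n\le\tau}\xi_n+Z+\E\sum_{n\le\tau}\big[U_n(X_{n+1})-U_n(X_n)\big].
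\label{eq:three}
\end{equation}

For the first term, a live candidate starts each round with $x_f\le3$. Each increment of its score is at most $\delta_t(f)^2/2\le2$, and the scores of removed candidates do not change. Hence $\sum_{n\le\tau}\xi_n\le3+2m\le5m$.

For the last term, \eqref{eq:invariant} implies $\sum_{n<\tau}\phi_n\le1/2$. By Lemma \ref{lem:index}(a) and (c),
\begin{align}
\sum_{n\le\tau}\big[U_n(X_{n+1})-U_n(X_n)\big]
&=U_\tau(X_{\tau+1})-U_1(X_1)+\sum_{n<\tau}\big[U_n(X_{n+1})-U_{n+1}(X_{n+1})\big]\nonumber\\
&\le4+\frac8\lambda+\frac4\lambda\sum_{n\le\tau}\rho_n.
\end{align}
By \eqref{eq:raise}, $\lambda\le1/2$ and $\eta\le\lambda/10$, the expectation of this bound is at most $1/\eta+0.4Z$.

Combining these bounds with \eqref{eq:three} and Lemma \ref{lem:excess},
\begin{equation}
\E\sum_t(J-R_t)\le\frac{5m+1}{\eta}+1.4Z\le\frac{8m}{\eta}+25\kappa\lambda\,\E[\tau]=\frac{D_0}{\epsilon}+\epsilon\,\E[\tau].
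\end{equation}
This proves Theorem \ref{thm:trial}.

\section{Proof of Theorem \ref{thm:main}}\label{sec:mainpf}

After rescaling, $B=1$. Let $f^*\in\cF$ certify $J_0\le1$. It suffices to show that $\Reg_T(J_0)=O(\sqrt{DT})$ with a universal constant. If $T$ is not a multiple of $m$, we act arbitrarily in the last incomplete round, at a cost of at most $\min\{m,T\}\le\sqrt{DT}$. If $T\le D$, then the regret is at most $T\le\sqrt{DT}$. We may therefore assume that $\ell\ge1$, so that
\begin{equation}
T2^{-\ell}\le\sqrt{DT},\qquad D2^\ell\le2\sqrt{DT}.
\label{eq:ell}
\end{equation}

A test at level $0$ has $J\le0$ and is never rejected. An acceptance at level $\ell$ would use all $T$ steps. Thus every test has a level in $\{0,\ldots,\ell\}$. The level moves by one after each test, so acceptances at level $i$ alternate with rejections at level $i+1$, starting with an acceptance. At most one test, the last, is unfinished at time $T$. Let $\bar u$ be the final value of $u$. Then
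\begin{equation}
\Reg_T(J_0)\le T\,\E[(J_0-\bar u)_+]+\E\sum_{t=1}^T(\bar u-R_t).
\label{eq:split}
\end{equation}

\textbf{Step 1: False rejections.} Consider a test at level $i$ with target $0<J\le J_0$, and condition on the past. Then $f^*$ certifies $J$. Let $Y$ be the number of trials of this test in which $f^*$ is removed. At most $K_i$ trials are started, so Theorem \ref{thm:trial}(i) gives
\begin{equation}
\E[2^Y]\le(1+e^{-3})^{K_i}\le(16/15)^{K_i}.
\end{equation}
Each completed trial multiplies the total weight by at most $3/4$. A rejection therefore implies $2^{-Y}\le|\cF|(3/4)^{K_i}$. By Markov's inequality, its probability is at most
\begin{equation}
|\cF|(4/5)^{K_i}\le|\cF|\,2^{-K_i/4}\le16^{-(\ell-i)}.
\end{equation}

At level $i\ge1$ there are at most $T/(D4^i)\le4^{\ell-i}$ acceptances. By alternation, there are at most $4^{\ell-i+1}$ rejections. Hence at most $6\cdot4^{\ell-i}$ tests are started at this level. The quantity $(J_0-u)_+$ starts at $0$. It grows only when a target below $J_0$ is rejected, and then by at most $2^{-i}$. Therefore
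\begin{equation}
\E[(J_0-\bar u)_+]\le\sum_{i=1}^\ell2^{-i}\cdot6\cdot4^{\ell-i}\cdot16^{-(\ell-i)}\le12\cdot2^{-\ell}.
\end{equation}
By \eqref{eq:ell}, the first term in \eqref{eq:split} is at most $12\sqrt{DT}$.

\textbf{Step 2: Regret against $\bar u$.} Let $J_t$ be the target at time $t$. For a given test, let $i$ be its level, $n$ its number of steps, and $\Delta=u-\bar u\ge0$, in which $u$ is taken at the start of the test. Apply Theorem \ref{thm:trial}(ii) to each trial, conditionally on its past. Steps with $J_t\le0$ have $J_t-R_t\le0$. Hence
\begin{equation}
\E\sum_{t=1}^T(J_t-R_t)\le\E\sum_{\text{tests}}\left(2^{-i}n+K_iD_02^i\right).
\end{equation}
Within a test, $\bar u-J_t=2^{-i}-\Delta$ and $n\le D4^i$. With $c_i=6+16(\ell-i)$, it follows that
\begin{equation}
\E\sum_{t=1}^T(\bar u-R_t)\le\E\sum_{\text{tests}}\left(c_iD2^i-\Delta n\right).
\label{eq:costs}
\end{equation}

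We bound the last sum on every sample path. Charge each rejection at level $i+1$ to the preceding acceptance at level $i$. An accepted test has $n=D4^i$, and $c_{i+1}\le c_i$. Together with its charge, it therefore contributes at most $D2^i(3c_i-2^i\Delta)$.

Between two acceptances at level $i$, a rejection at level $i+1$ lowers $u$ by $2^{-i-1}$. Number the acceptances at level $i$ backward in time as $k=0,1,\ldots$. The one with number $k$ then has $2^i\Delta\ge k/2$. Their total contribution is at most
\begin{equation}
D2^i\sum_{k\ge0}\left(3c_i-\frac k2\right)_+\le18c_i^2D2^i.
\end{equation}
An unfinished test at level $i$ contributes at most $c_iD2^i$. Thus \eqref{eq:costs} is at most
\begin{equation}
19\sum_{i=0}^\ell c_i^2D2^i\le19\,D2^\ell\sum_{j\ge0}(6+16j)^22^{-j}=O(\sqrt{DT}),
\end{equation}
in which the last step uses \eqref{eq:ell}. Since $D=O(m\kappa|\cA|^m\ln|\cF|)$, multiplying by $B$ proves Theorem \ref{thm:main}.

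\section{Proof of Theorem \ref{thm:entropy}}\label{sec:entropypf}

By truncation, we may assume that the functions in the cover have values in $[0,B]$. For each such function $q$, define a candidate as follows. On $\cS_0$, let $v(s)=2+\max_aq(s,a)$, and let $\pi(s)$ be a greedy action of $q$. Outside $\cS_0$, let $v(s)=0$, and let $\pi(s)$ be a fixed action. Then $0\le v\le B+2\le3B$.

Let $q$ be within $\zeta$ of $Q^*$ on $\cS_0\times\cA$. For all $s'$, we have $v(s')\ge2+V^*(s')-\zeta-3B\,\mathbf 1(s'\notin\cS_0)$. Hence
\begin{equation}
\E[v(S')|s,a]\ge2+\E[V^*(S')|s,a]-4\zeta.
\end{equation}
For $s\in\cS_0$ and $a=\pi(s)$, \eqref{eq:bellman} then gives
\begin{equation}
J^*+v(s)\le J^*+2+Q^*(s,a)+\zeta\le r(s,a)+\E[v(S')|s,a]+5\zeta.
\end{equation}
For $s\notin\cS_0$, the next state is in $\cS_0$ with probability at least $1/2$, so $\E[v(S')|s,a]\ge1\ge J^*+v(s)$. Thus this candidate certifies $J^*-5\zeta$. Theorem \ref{thm:main}, applied with $3B$ in place of $B$, gives \eqref{eq:entropy}.

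\section{Proof of Theorem \ref{thm:lower}}\label{sec:lowerpf}

The notation of this section is local. Let
\begin{equation}
k=\lfloor\kappa/3\rfloor,\quad H=\lfloor B/2\rfloor,\quad a_0=\lfloor(|\cA|-3)/2\rfloor,\quad M=kHa_0,\quad n=\lfloor N/M\rfloor.
\end{equation}
The assumptions imply $M\ge128$ and $N\ge(HM)^5$. Hence $n\ge(HM)^4$ and $n\ge\sqrt N$. Define
\begin{equation}
n_1=\left\lceil\frac{1024\,T}{HM}\right\rceil,\qquad\theta=\min\left\{1,\sqrt{\frac{\ln n}{2n_1}}\right\}.
\end{equation}

\textbf{Step 1: Construction.} A state is a triple $(j,y,w)$, with $j\in\mathbb Z_k$, $y\in\{1,\ldots,H\}\cup\{+,-\}$ and $w\in\{-1,1\}^n$. The vector $w$ is redrawn uniformly and independently at every step. To \emph{enter site $j$} means to move to $(j,y,w)$ with $y$ uniform in $\{1,\ldots,H\}$. The process starts by entering site $0$.

An \emph{arm} is a triple $(j,y,a)$ with $j\in\mathbb Z_k$, $1\le y\le H$ and $1\le a\le a_0$. There are $M$ arms. Each MDP in our family is specified by a special arm $(j^*,y^*,a^*)$ and a coordinate $i\le n$. Its rewards and transitions are as follows.
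\begin{itemize}
\item If $y\in\{1,\ldots,H\}$, the reward is $1/2$. Three actions enter the sites $j$, $2j$ and $2j+1$, respectively. A further $2a_0$ actions are \emph{bets} $(a,\varsigma)$, with $1\le a\le a_0$ and $\varsigma=\pm1$. Such a bet is said to be on the arm $(j,y,a)$. It replaces $y$ by a random sign $\xi$, whose mean is $\theta\varsigma w_i$ if the arm is special and $0$ otherwise. Any remaining action enters site $j$.
\item If $y=\pm$, the reward is $(1\pm1)/2$. Under every action, the process enters site $j$ with probability $1/H$, and otherwise keeps $(j,y)$.
\end{itemize}
Every transition law is a mixture of $3k$ fixed distributions, three for each site. Their sum $\nu$ has mass at most $\kappa$.

\textbf{Step 2: The Bellman equation.} Let $g=\theta/4$. Let $\mathrm{dist}(j)$ be the least number of moves from site $j$ to site $j^*$. After $l$ moves, every site $2^lj+r$ with $0\le r<2^l$ can be reached, so $\mathrm{dist}(j)\le\lceil\log_2k\rceil\le B$. Put $\psi_j=-g\,\mathrm{dist}(j)$. At a state of site $j$, define
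\begin{equation}
Q^*=\begin{cases}
\psi_j-Hg\pm H/2&\text{for every action, if }y=\pm,\\
\psi_{j'}-g&\text{for an action that enters site }j',\text{ if }1\le y\le H,\\
\psi_j-g-Hg+H\,\E[\xi]/2&\text{for a bet, if }1\le y\le H.
\end{cases}
\end{equation}
Consider a state with $1\le y\le H$. If $j\ne j^*$, then $V^*=\psi_j$. If $j=j^*$, then $V^*=(H-1)g$ for $y=y^*$, and $V^*=-g$ otherwise. In both cases, the mean of $V^*$ upon entering site $j$ is $\psi_j$. Substituting this into each of the three cases verifies \eqref{eq:bellman} with $J^*=1/2+g$.

Since $g\le1/4$, the values of $Q^*$ lie between $-H/2-Hg-(B+1)/4$ and $H/2-Hg$. This interval has length at most $B$. After adding a constant, $Q^*$ has values in $[0,B]$. Let $\mathcal Q$ consist of these functions, of which there are at most $Mn\le N$.

\textbf{Step 3: Reduction to finding the special arm.} Fix an algorithm. For an arm $o$, let $N_o$ be the number of bets on $o$ up to time $T$. Let $T_o$ be the number of steps up to time $T$ spent in the signed states that result from these bets. The length of such a stay is geometric with mean $H$, independently of its sign. If $o$ is special, then $\E\sum_t(R_t-1/2)\le(\theta/2)\E[T_o]$, and so
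\begin{equation}
\Reg_T(J^*)\ge\frac\theta4\big(T-2\,\E[T_o]\big).
\label{eq:reduction}
\end{equation}

Let $\Prob_0$ and $\E_0$ refer to the MDP with no special arm. The stays caused by the bets up to time $T$ have total mean length $H\sum_o\E_0[N_o]$, and this is at most $T+H\le2T$. Also $\sum_oT_o\le T$. By Markov's inequality and averaging over the arms, there is an arm $o$ for which the event $E=\{N_o\le n_1,\ T_o\le T/8\}$ satisfies
\begin{equation}
\Prob_0(E^c)\le\frac{2T}{HMn_1}+\frac8M\le\frac1{512}+\frac1{16}.
\label{eq:null}
\end{equation}

\textbf{Step 4: The second moment.} Let $\Prob_i$ refer to the MDP with special arm $o$ and coordinate $i$. Let $L_{i,t}$ be the product of $1+\theta\varsigma w_i\xi$ over those of the first $n_1$ bets on $o$ that are made before time $t$. On $E$, the likelihood ratio of $\Prob_i$ to $\Prob_0$ is $L_{i,T+1}$. Under $\Prob_0$, $L_{i,t}$ is a martingale with mean $1$. It has at most $n_1$ factors, each with conditional second moment $1+\theta^2$. Hence
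\begin{equation}
\E_0[L_{i,t}^2]\le(1+\theta^2)^{n_1}\le\sqrt n.
\end{equation}

Let $\bar L_t=n^{-1}\sum_iL_{i,t}$. The vector $w_t$ in the state at time $t$ is uniform and independent of $(L_{i,t})_{i\le n}$. Whatever action is then chosen, $|\bar L_{t+1}-\bar L_t|\le\theta\,|n^{-1}\sum_iL_{i,t}w_{t,i}|$. The second moment of this increment is thus at most $\theta^2/\sqrt n$. Martingale increments are orthogonal, so
\begin{equation}
\mathrm{Var}_0(\bar L_{T+1})\le\frac{T\theta^2}{\sqrt n}\le\frac{HM\ln n}{2048\sqrt n}\le\frac{\ln n}{2048\,n^{1/4}}\le\frac1{1024}.
\end{equation}
With \eqref{eq:null} and the Cauchy--Schwarz inequality,
\begin{equation}
\frac1n\sum_{i=1}^n\Prob_i(E)=\E_0[\bar L_{T+1}\mathbf 1_E]\ge\Prob_0(E)-\frac1{32}\ge\frac78.
\end{equation}
Hence some $i$ has $\Prob_i(E)\ge7/8$, and in that MDP $\E[T_o]\le T/4$. By \eqref{eq:reduction}, its regret is at least $\theta T/8$.

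Finally, $n_1\le1+1024T/(HM)$ and $\ln n\ge(\ln N)/2$. Moreover, $HM=kH^2a_0$ is at least a universal constant times $\kappa B^2|\cA|$. Therefore $\theta$ is at least a universal constant times $\min\{1,B\sqrt{\kappa|\cA|\ln N/T}\}$. This proves Theorem \ref{thm:lower}.

\end{document}
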